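# A short proof for the Dijkhuizen–Faigle facets of the clique polytope

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the convex hull of the edge sets of the cliques with at least 2 and at most $b$ nodes in the complete graph $K_n$. Dijkhuizen and Faigle listed eight classes of facet inducing inequalities for this polytope. We show that five of them, the triangle, Z-, W-, S- and partition inequalities, are instances of one inequality attached to a tree of diameter between 2 and 5. A single induction on distance in the tree, followed by a short extension to the remaining nodes, shows that it induces a facet for $4\le b\le n$. The other three classes take a few lines. This gives a self-contained proof of their result in its stated parameter ranges, with one misprint corrected and one necessary exception: the nonnegativity constraints do not induce facets when $n=b=3$.

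**Keywords:** Integer linear programming; Clique polytope; Facet; Tree

## 1. Introduction

A cutting-plane algorithm needs a supply of inequalities valid for the polytope over which it optimizes, and the strongest ones are those that induce facets. Such inequalities tend to be found one class at a time. Each class then receives its own dimension argument, and a common reason for all of them may go unnoticed.

Dijkhuizen and Faigle (1993) studied the problem of finding a heaviest clique with at most $b$ nodes in an edge-weighted complete graph, using one variable per edge. The theoretical basis of their algorithm is a list of eight classes of facets (their Proposition 4). They sketch the proof for the Z-inequalities, by a spanning check on four nodes and an induction on the number of nodes. For the other classes they refer to the thesis of Dijkhuizen (1989).

One of these classes, the partition inequalities, comes from the clique partitioning polytope (see Grötschel and Wakabayashi, 1990). Later work on the clique problem mostly uses node variables in addition to edge variables (see, e.g., Park et al., 1996; Macambira and de Souza, 2000). Park et al. also obtain facets in the edge variables by projection.

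This note proves the whole list directly. The main observation is that the five classes with both positive and negative coefficients obey the same rule: take a tree, put $+1$ on its edges, and put $-1$ on the pairs of nodes at distance 2 or 5. For any two nodes of the tree, the first and last edges of the path between them span a clique that satisfies the inequality with equality. Ordered by distance, these cliques give a triangular system of equations, so there is no rank to compute.

Section 2 fixes the notation and recalls the usual test for facets. Section 3 contains the statements and all proofs. In Section 4 we compare the argument with earlier ones. Our concern is the proof alone, and we make no claims about separation or computational performance.

## 2. The clique polytope

Let $K_n=(V,E)$ be the complete graph on $n$ nodes, and let $2\le b\le n$. We identify a clique with its node set $C$. We write $E(C)$ for its edge set and $\chi(C)\in\mathbb R^E$ for the incidence vector of $E(C)$. The *$b$-restricted clique polytope* is

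$$\mathbb P_n(b)=\operatorname{conv}\{\chi(C): C\subseteq V,\ 2\le |C|\le b\}.$$

For $c\in\mathbb R^E$ we abbreviate

$$c[C]=c^{\mathrm T}\chi(C)=\sum_{e\in E(C)}c_e .$$

The cliques with two nodes give the unit vectors, whose affine hull is the hyperplane $\sum_e x_e=1$. The vector of a triangle lies off this hyperplane. So $\mathbb P_n(2)$ is a simplex of dimension $|E|-1$, and $\mathbb P_n(b)$ has full dimension $|E|$ for $b\ge3$.

A valid inequality *induces a facet* if the face on which it holds with equality has dimension $\dim\mathbb P_n(b)-1$. Let $b\ge 3$, and let $a^{\mathrm T}x\le\alpha$ be valid, with $a\neq0$. Call a clique $C$ *tight* if $2\le|C|\le b$ and $a[C]=\alpha$. The inequality induces a facet provided that, for every $c\in\mathbb R^E$,

$$c[C]=0\ \text{ for all tight } C\quad\Longrightarrow\quad c=0. \tag{2.1}$$

Indeed, (2.1) says that the vectors of the tight cliques span $\mathbb R^E$. The face then contains $|E|$ linearly independent, hence affinely independent, points, and it lies in a hyperplane.

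## 3. Facet inducing inequalities

The list of Dijkhuizen and Faigle contains the *trivial inequalities* $x_e\ge0$ and the two bounds

$$\sum_{e\in E}x_e\ge1, \tag{3.1}$$

$$\sum_{e\in E}x_e\le\binom b2. \tag{3.2}$$

It also contains the following inequalities, where $1,\dots,6$ stand for arbitrary distinct nodes:

$$\begin{aligned}
&\text{triangle:} && x_{12}+x_{23}-x_{13}\le1,\\
&\text{Z:} && x_{12}+x_{23}+x_{34}-x_{13}-x_{24}\le1,\\
&\text{W:} && x_{12}+x_{23}+x_{34}+x_{45}-x_{13}-x_{24}-x_{35}\le1,\\
&\text{S:} && x_{12}+x_{23}+x_{34}+x_{45}+x_{56}-x_{13}-x_{24}-x_{35}-x_{46}-x_{16}\le1.
\end{aligned}$$

Finally, for $T\subset V$ with $|T|\ge2$ and $i\in V\setminus T$, it contains the *partition inequality*

$$\sum_{t\in T}x_{it}-\sum_{e\in E(T)}x_e\le1 .$$

**Proposition 1** (Dijkhuizen and Faigle, 1993). *Each inequality below is valid for $\mathbb P_n(b)$ and induces a facet in the range shown.*

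| | Inequality | Range |
|---|---|---|
| (0) | $x_e\ge0$ | $2\le b\le n$, except $n=b=3$ |
| (1) | (3.1) | $3\le b\le n$ |
| (2) | (3.2) | $3\le b\le n-2$ |
| (3) | triangle | $4\le b\le n$ |
| (4) | Z | $4\le b\le n$ |
| (5) | W | $4\le b\le n$, $n\ge5$ |
| (6) | S | $4\le b\le n$, $n\ge6$ |
| (7) | partition | $4\le b\le n$ |

This differs from the printed statement in two places.

- The exception in (0) is missing there, but it is necessary. The polytope $\mathbb P_3(3)$ is a tetrahedron, and only two of its vertices satisfy $x_e=0$.
- Item (3) is printed with "trivial" for "triangle". This is evidently a misprint: the bounds $x_e\ge0$ already appear in (0), and the authors point out that the bounds $x_e\le1$ do not induce facets.

We now put (3)–(7) into one form. Let $H$ be a tree whose nodes form a subset of $V$, and let $d(u,v)$ denote distance in $H$. Define $a\in\mathbb R^E$ by

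$$a_{uv}=\begin{cases}+1&\text{if } u,v \text{ are in } H \text{ and } d(u,v)=1,\\ -1&\text{if } u,v \text{ are in } H \text{ and } d(u,v)\in\{2,5\},\\ \ \ 0&\text{otherwise.}\end{cases} \tag{3.3}$$

We call a pair $uv$ *negative* if $a_{uv}=-1$.

**Proposition 2.** *If $H$ has diameter at least 2 and at most 5, and $4\le b\le n$, then $a^{\mathrm T}x\le1$ is valid for $\mathbb P_n(b)$ and induces a facet.*

**Proof.** *Validity.* Let $C$ be a clique. Deleting a node that lies on no edge of $H$ inside $C$ cannot decrease $a[C]$. So we may assume that $C$ induces a forest in $H$ with $k\geq 0$ components, each containing an edge.

Grow a component from one of its edges by attaching one leaf at a time. Each new leaf adds one edge of $H$ and is at distance 2 from some earlier node. Hence the pairs within a component contribute at most 1 to $a[C]$.

Given two components, choose nodes $u$ and $v$, one in each, as close as possible. Then $d(u,v)\ge2$. Let $u'$ and $v'$ be neighbours of $u$ and $v$ in their respective components. By the choice of $u$ and $v$, neither $u'$ nor $v'$ is on the path from $u$ to $v$, so $d(u',v')=d(u,v)+2\le5$. Thus $d(u,v)=2$ or $d(u',v')=5$, and a negative pair joins the two components. Therefore

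$$a[C]\le k-\binom k2=1-\frac{(k-1)(k-2)}2\le1 .$$

*Facet property.* We verify (2.1). Suppose that $c[C]=0$ for all tight $C$.

Let $p_0,p_1,\dots,p_\ell$ be a path in $H$, where $1\le \ell\le5$, and put

$$Q=\{p_0,p_1\}\cup\{p_{\ell-1},p_\ell\}.$$

This clique has at most four nodes, and it is tight:

| $\ell$ | Distances between the nodes of $Q$ | $a[Q]$ |
|---|---|---|
| 1 | 1 | $1$ |
| 2 | 1, 1, 2 | $2-1$ |
| 3 | 1, 1, 1, 2, 2, 3 | $3-2$ |
| 4 | 1, 1, 2, 3, 3, 4 | $2-1$ |
| 5 | 1, 1, 3, 4, 4, 5 | $2-1$ |

All pairs in $Q$ other than $p_0p_\ell$ are at distance less than $\ell$. So $c[Q]=0$ gives $c_{p_0p_\ell}=0$ by induction on $\ell$. Hence $c$ vanishes on all pairs of nodes of $H$.

Next let $w$ be a node outside $H$. For every edge $pq$ of $H$ the clique $\{p,q,w\}$ is tight, so

$$c_{pw}+c_{qw}=0. \tag{3.4}$$

The tree contains a path $p,q,r$, and $\{p,q,r,w\}$ is tight as well. Thus $c_{pw}+c_{qw}+c_{rw}=0$, and (3.4) yields $c_{rw}=0$. Since $H$ is connected, (3.4) now gives $c_{vw}=0$ for every node $v$ of $H$.

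Finally, let $w,w'$ be two nodes outside $H$, and let $pq$ be an edge of $H$. The tight clique $\{p,q,w,w'\}$ gives $c_{ww'}=0$. Hence $c=0$. □

**Proof of Proposition 1.** Items (3), (4), (5) and (6) are Proposition 2 for a path with 3, 4, 5 and 6 nodes, respectively. Item (7) is Proposition 2 for the star with centre $i$ and leaf set $T$. The inequalities in (0)–(2) are clearly valid.

(0) For $b=2$ the inequalities $x_e\ge0$ induce the facets of the simplex $\mathbb P_n(2)$. (For $n=2$ this uses the convention $\dim\emptyset=-1$.) For $b\ge3$ we have $n\ge4$. The face then contains $|E|-1$ unit vectors and the vector of a triangle avoiding an endpoint of $e$. These $|E|$ points are affinely independent.

(1) The face contains all $|E|$ unit vectors.

(2) We verify (2.1) by the usual exchange argument. Suppose that $c[C]=0$ whenever $|C|=b$, and fix distinct nodes $u,v$. For each set $A\subseteq V\setminus\{u,v\}$ of size $b-1$,

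$$\sum_{w\in A}(c_{uw}-c_{vw})=c[A\cup\{u\}]-c[A\cup\{v\}]=0 .$$

Since $0<b-1<n-2$, any two nodes of $V\setminus\{u,v\}$ can be exchanged for one another in such a set $A$. So $c_{uw}-c_{vw}$ does not depend on $w$, and it must be zero. Thus $c$ takes the same value on any two adjacent edges and is constant. A single clique with $b$ nodes then shows that $c=0$. □

## 4. Discussion

The saving comes from the rule (3.3) and the cliques $Q$. Five classes of inequalities, including their validity, are handled by one argument. The spanning check on the support of each inequality is replaced by an induction in which every equation has a single new unknown. The last row of the table also explains the term $-x_{16}$ in the S-inequality: it is what makes $\{1,2,5,6\}$ tight. The same proof covers trees that are neither paths nor stars. For example, the tree with edges $12,23,34,35$ shows that

$$x_{12}+x_{23}+x_{34}+x_{35}-x_{13}-x_{24}-x_{25}-x_{45}\le1$$

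induces a facet for $4\le b\le n$ and $n\ge5$.

Several ingredients are not new. The plan of spanning $\mathbb R^E$ by tight cliques with at most four nodes, beginning with the support of the inequality, is that of Dijkhuizen and Faigle (1993). The step for nodes outside $H$ is a zero-lifting argument of a familiar kind (cf. Bandelt et al., 1999, for the clique partitioning polytope). The estimate $k-\binom k2\le1$ is the one that makes the partition inequalities valid. The rank statement behind item (2) is a special case of the theorem of Gottlieb (1966) on inclusion matrices. None of these results is assumed in Section 3.

The inequalities of Proposition 2 should not be confused with the tree inequalities of Johnson et al. (1993), which involve node variables and depend on the size bound. We have not met the rule (3.3) elsewhere. However, we have not seen the thesis of Dijkhuizen (1989) or the full text of Park et al. (1996), both of which contain further facets of $\mathbb P_n(b)$. We therefore claim no priority for individual inequalities covered by Proposition 2, and our comparison of proofs refers to the argument published by Dijkhuizen and Faigle.
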